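\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Ranked order flow counts and the efficient price:\\ an efficiency threshold in the Brownian Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Brownian Cox model of Delattre, Robert and Rosenbaum, the order flow response function and the efficient price are estimated at rate $\sqrt T$ by sorting the numbers of orders in $k$ time blocks. We study all estimators built from these sorted counts. We work in the high intensity regime of that paper, with $k$ polynomial in $T$, an increasing $\mathcal C^3$ response, and unknown volatility and intensity level. If $k=o(T^3)$, the original estimators are asymptotically minimax in this class, constant included. The exponent $3$ is sharp. If $k$ exceeds $T^3$ by a large enough power of $\log T$ and the intensity is at least of order $(k/T)^2$, the minimax error in the class drops to the order $(T/k)^{1/4}$.
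\end{abstract}

\section{Introduction}

\subsection{What is left after ranking?}

Delattre, Robert and Rosenbaum \cite{DRR} model the limit orders on a large tick asset by a Cox process. Its intensity is an unknown increasing function of the position of a Brownian efficient price inside the tick. They cut $[0,T]$ into $k$ blocks, count the orders in each block and sort the counts. Since the position inside the tick is uniformly distributed, the sorted counts trace the graph of the response function, with an error of order $T^{-1/2}$. Inverting this graph gives the efficient price.

The error arises because a Brownian path does not spend exactly equal time at all levels. Neither more orders nor more blocks reduce it. It is therefore natural to ask whether anything better can be extracted from the sorted counts.

We show that the answer changes at $k=T^3$. Below this threshold, no estimator based on the sorted counts improves even the constant. This covers every choice of $k$ allowed in \cite{DRR} when the intensity is $O(T^{7/2})$. Above the threshold, up to a logarithmic factor, the error of the original estimator can be read from its own graph and removed, provided the response is $\mathcal C^3$ and the intensity is large enough. The optimal error is then of order $(T/k)^{1/4}$. All our lower bounds concern estimators which discard the time order of the blocks.

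\subsection{Ideas behind the results}

Deforming the response function changes both the drift and the volatility of the intensity. The drift carries information of order $T$. The volatility carries information of order $k$ when the time order is known and the counts are large. Our main estimate says that sorting reduces the latter to $O(\sqrt{k/T})+o(T)$.

The likelihood of the sorted counts is a sum over permutations, and we do not compute it. Instead we use the fact that reversing a stretch of the price path leaves the sorted counts unchanged. This is the segment reversal of Croes \cite{Cr}. Related rearrangements of Markov paths appear in \cite{DF}.

The remaining information lies in the roughness of the histogram of the counts. By the Ray--Knight theorems, Brownian local time has a quadratic variation in the space variable, see \cite[Chapters VI and XI]{RY}. For a diffusion with volatility $a(v)$, the occupation density $p$ satisfies $d\langle p\rangle_v=4p(v)a(v)^{-2}dv$. So the histogram determines $a$, and the inverse response is proportional to a primitive of $1/a$. Our estimator is a discrete version of this identity.

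Empirical distribution functions are known to be efficient for ergodic diffusions with unknown drift \cite{Ku} and for Markov chains with unknown kernel \cite{GW}. These results do not apply here, because the drift cannot be moved separately from the volatility. Shuffled and uncoupled monotone regression \cite{RW,DM} also deals with sorted data, but without a latent trajectory. For unordered observations of linear diffusions, \cite{TTN} studies the recovery of the time order, which we do not attempt.

\subsection{Organization of the paper}

Section \ref{mod} sets out the model and Section \ref{est} defines the two estimators. Sections \ref{resp} and \ref{price} state the results for the response function and for the efficient price. Section \ref{conc} concludes, and Section \ref{proofs} contains the proofs.

\section{The model}\label{mod}

The efficient price is $P_t=P_0+\sigma W_t$, where $W$ is a Brownian motion and $P_0$ is independent of $W$ and uniform on one tick. Its fractional part is $Y_t$. Orders arrive according to a Cox process $N$ with intensity $\mu_TH(Y_t)$. The normalized response function is
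$$h=H\Big/\int_0^1H.$$
The known sequence $\mu_T$ only fixes an order of magnitude. The mean intensity $\mu_T\int H$ is unknown, as in \cite{DRR}, and so is $\sigma$.

\paragraph{Assumption H1: Parameter set}
For a fixed large constant $c_0$, the pair $(H,\sigma)$ belongs to
$$\Theta=\big\{H\in\mathcal C^3[0,1],\ H\ge0,\ \min H'>1/c_0,\ \|H\|_{\mathcal C^3}<c_0,\ 1/c_0<\sigma<c_0\big\}.$$
This set carries the topology of $\mathcal C^3\times\mathbb R$.

\paragraph{Assumption H2: Number of blocks}
For some $\eta>0$, the integer $k=k_T$ satisfies, as $T\to\infty$,
$$T^{2+\eta}\le k\le T^{1/\eta},\qquad k\sqrt T/\mu_T\to0.$$

Apart from the polynomial upper bound, H2 is equivalent to the conditions on $k_T$ in \cite{DRR}. We set
$$\Delta=T/k,\qquad\eps=\sqrt\Delta,\qquad m=\mu_T\Delta,\qquad X_j=(N_{j\Delta}-N_{(j-1)\Delta})/m.$$
A \emph{ranked estimator} is any measurable function of the order statistics $X_{(1)}\le\dots\le X_{(k)}$.

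\section{Two estimators of the response function}\label{est}

\subsection{The original estimator}

The estimator of \cite{DRR} is $\hat h=\hat H/\int_0^1\hat H$, where $\hat H(u)=X_{(\lfloor uk\rfloor+1)}$. For $u\in(0,1)$, the variance of its limit law can be written
$$\Sigma^2(u)=\sum_{p\ne0}\frac{|\widehat{f_u}(p)|^2}{\pi^2\sigma^2p^2},\qquad f_u=h'(u)\I_{[0,u]}+h(u)h,$$
where the $\widehat{f_u}(p)$ are Fourier coefficients, see Section \ref{pold}. This variance is continuous on $\Theta$. It is bounded away from zero, because $f_u$ is uniformly Lipschitz apart from its jump at $u$.

\subsection{An estimator based on the roughness of the histogram}

Let $\chi$ be a smooth even probability density supported in $[-1,1]$, and let $\psi=\chi''$. Put $w=\sqrt\eps$ and $I_l=[lw,(l+1)w)$. Define
$$S(v)=\sum_{j=1}^k\psi\Big(\frac{X_j-v}{\eps}\Big),\qquad Q_l=\int_{I_l}S(v)^2dv,\qquad n_l=\#\{j:X_j\in I_l\}.$$
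The volatility of $H(Y)$ at level $v$ is $a(v)=\sigma H'(H^{-1}(v))$. We shall see that $Q_l/(\eps n_l)$ is close to $V(a(lw),lw)$, where
$$V(a,v)=\frac1{2\pi}\int_{\mathbb R}|\widehat\psi(\omega)|^2\Big(1+\frac{2e^{-(a^2/3+\tau_v^2)\omega^2}}{1-e^{-a^2\omega^2/2}}\Big)d\omega,\qquad\tau_v^2=\frac v{m\eps^2},$$
and $\widehat\psi(\omega)=\int e^{-i\omega x}\psi(x)dx$. The function $V$ is strictly decreasing in $a$.

Let $\hat a_l$ minimize $|V(a,lw)-Q_l/(\eps n_l)|$ over $a\in[c_0^{-2}/2,2c_0^2]$, with $\hat a_l=1$ if $n_l=0$. Set $\hat a=\hat a_l$ on $I_l$ and
$$\tilde G(v)=\int_{X_{(1)}}^v\frac1{\hat a}\Big/\int_{X_{(1)}}^{X_{(k)}}\frac1{\hat a},\qquad v\in[X_{(1)},X_{(k)}].$$
Our estimator is $\tilde h=\tilde G^{-1}/\int_0^1\tilde G^{-1}$. It is a ranked estimator and does not use $\sigma$. We set $\hat h=\tilde h=1$ if all counts are equal. Outside their domains, $\tilde G$ and $H^{-1}$ are extended by $0$ and $1$.

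\section{Minimax theorems for the response function}\label{resp}

From now on, $u\in(0,1)$ is fixed and $\mathcal U$ is any non-empty open subset of $\Theta$. Infima are over ranked estimators $\check h$.

\begin{theorem}\label{th1}
Under H1 and H2, if $k=o(T^3)$, then
$$\inf_{\check h}\sup_{\mathcal U}\frac{T\,\E[(\check h(u)-h(u))^2]}{\Sigma^2(u)}\to1
\qquad\text{and}\qquad
\sup_{\mathcal U}\frac{T\,\E[(\hat h(u)-h(u))^2]}{\Sigma^2(u)}\to1.$$
\end{theorem}

Since $\mathcal U$ may be arbitrarily small, $\hat h$ is locally asymptotically minimax among ranked estimators. If $\mu_T=O(T^{7/2})$, the condition $k=o(T^3)$ follows from H2. The next result shows that its exponent cannot be increased. Let
$$r_T=\min\big(T^{-1/2},(T/k)^{1/4}\big).$$

\begin{theorem}\label{th2}
Assume H1 and H2.

(i) For some $c>0$ and all large $T$, $\ \inf_{\check h}\sup_{\mathcal U}\E|\check h(u)-h(u)|\ge c\,r_T$.

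(ii) If $k=O(T^3)$, then $\ \sup_\Theta\E|\hat h(u)-h(u)|=O(r_T)$.

(iii) There is a constant $K$ such that, if
\begin{equation}\label{high}
k\ge T^3(\log T)^K\qquad\text{and}\qquad\mu_T\ge(k/T)^2,
\end{equation}
then $\ \sup_\Theta\E|\tilde h(u)-h(u)|=O(r_T)$.
\end{theorem}

For instance, take $k=T^5$ and $\mu_T=T^8$. The error of $\hat h$ has order $T^{-1/2}$, while the best error obtainable from the same sorted counts has order $T^{-1}$. The second condition in \eqref{high} says that the Poisson noise in $X_j$ is not of larger order than the price move during a block.

\section{Consequences for the efficient price}\label{price}

As in \cite{DRR}, estimating the efficient price given the bid amounts to estimating $Y_t$. A \emph{ranked price estimator} has the form $\check Y_t=\check G(X_j)$ for $t$ in the $j$th block, where the function $\check G$ is a ranked estimator. The estimator of \cite{DRR}, computed on the block containing $t$, is $\hat Y_t=k^{-1}\#\{i:X_i\le X_j\}$. Ours is $\tilde Y_t=\tilde G(X_j)$.

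The rare blocks in which the price crosses a tick produce errors of order one. We therefore truncate the quadratic loss and set
$$\mathcal R_{T,M}(\check Y)=\sup_{\mathcal U}\frac1T\int_0^T\E\big[\min\big(\sigma^2T(\check Y_t-Y_t)^2,M\big)\big]dt.$$

\begin{corollary}\label{cor}
Assume H1 and H2, and take infima over ranked price estimators.

(i) If $k=o(T^3)$, then
$$\lim_{M\to\infty}\liminf_{T\to\infty}\inf_{\check Y}\mathcal R_{T,M}(\check Y)=\lim_{M\to\infty}\limsup_{T\to\infty}\mathcal R_{T,M}(\hat Y)=\frac1{90}.$$

(ii) Under \eqref{high}, $\inf_{\check Y}\sup_{\mathcal U}T^{-1}\int_0^T\E|\check Y_t-Y_t|dt$ has the exact order $(T/k)^{1/4}$, and $\tilde Y$ attains this order.
\end{corollary}

\section{Conclusion}\label{conc}

With $o(T^3)$ blocks, the procedure of \cite{DRR} makes the best possible use of the sorted counts. Under \eqref{high} it does not, and we have found the optimal rate. Two cases are not settled exactly. For $k$ between $T^3$ and $T^3(\log T)^K$, our upper and lower bounds may differ by a logarithmic factor. When $k$ is much larger than both $T^3$ and $T\sqrt{\mu_T}$, the lower bound still holds, but Poisson noise smooths the histogram and we do not claim that the bound is attained.

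\section{Proofs}\label{proofs}

Put $\delta=\sigma\eps$ and $R=\log T$, and note that $k\eps^2=T$. Constants $C$ may change between occurrences. A quantity is \emph{negligible} if it is $O(T^{-p})$ for every $p$, and $\tO$ means $O$ up to a fixed power of $R$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. We view $[0,1)$ as a circle, with distance $|x-c|$ and Sobolev norms $\|\cdot\|_{(s)}$. Upper bounds on risks are uniform over $\Theta$.

Let $x_j=Y_{j\Delta}$. In block $j$ the price modulo one is $x_{j-1}+\delta B_j(\cdot)$, where the $B_j$ are independent standard Brownian motions on $[0,1]$. Let $A_j$ be the average of $H(Y)$ over this block. Given the price, the $mX_j$ are independent Poisson variables with means $mA_j$.

\subsection{Two auxiliary results}

Define the smoothed occupation density
$$L(c)=\frac1{(k-1)\delta}\sum_{l=1}^{k-1}\chi_{c,l},\qquad\chi_{c,l}=\chi\Big(\frac{x_l-c}\delta\Big).$$

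\begin{lemma}\label{locc}
(i) We have $\E\|L-1\|_{L^2}^2\le C/T$. Uniformly over bounded sets of $f\in L^2$,
$$T\,\E\Big(\int f(L-1)\Big)^2\to\sum_{p\neq0}\frac{|\widehat f(p)|^2}{\pi^2\sigma^2p^2}.$$

(ii) For some $s\in(1/2,1)$, the event $\Omega_T=\{\|L-1\|_{(s)}\le T^{-1/8}\}$ fails with negligible probability. On this event, $\|L-1\|_\infty\le CT^{-1/8}$.

(iii) Let $X$ be a random function with $\|\int bX\|_2\le\kappa\|b\|_\infty$ for all deterministic $b$. Then $\|\I_{\Omega_T}\int X/L\|_2\le C\kappa$ for large $T$.
\end{lemma}

\begin{proof}
For $p\ne0$, let $\omega_l=e^{-2i\pi px_l}$ and $\lambda=e^{-2\pi^2p^2\delta^2}$. Then
$$(1-\lambda)\sum_l\omega_l=\sum_l(\omega_l-\lambda\omega_{l-1})+O(1).$$
The terms on the right are martingale differences, with variance $1-\lambda^2$ and $L^r$ norm at most $C_r\min(1,\eps|p|)$. Hence $T\E|\widehat L(p)|^2\to(\pi\sigma p)^{-2}$. By Burkholder's inequality and the smoothness of $\chi$,
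$$\|\widehat L(p)\|_r\le C_rT^{-1/2}|p|^{-1}(1+\eps|p|)^{-1}.$$
Distinct coefficients are orthogonal by rotation invariance, which gives (i).

The $L^r$ norm of $\|L-1\|_{(s)}$ is at most $C_rT^{-1/2}\eps^{1/2-s}$. By H2 this is at most $C_rT^{-1/4}$ for $s$ close to $1/2$. Markov's inequality and the Sobolev embedding give (ii).

The Sobolev space of order $s>1/2$ is a Banach algebra, so $\|1/L\|_{(s)}\le C$ on $\Omega_T$. Since $\E\|X\|_{(-s)}^2\le C\kappa^2$, (iii) follows by duality.
\end{proof}

A \emph{block variable} $f_j$ is a fixed function of $x_{j-1}$, $B_j$ and some independent noise attached to block $j$. A family $f_{c,j}$ indexed by points $c$ of the circle is \emph{local} if
$$|f_{c,j}|\le\Gamma_j\,(1+|x_{j-1}-c|/\eps)^{-3},$$
where $\Gamma_j$ depends only on $B_j$ and the noise, and has bounded moments of every order. These notions and the law of $Y$ are invariant under time reversal.

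\begin{lemma}\label{lvar}
(i) If $\E f_1=0$, then for every $c$ and $n\le k$,
$$\E\Big[\Big(\sum_{j=2}^nf_j\Big)^2\Big|x_0\Big]\le Ck\Big(\E f_1^2+\eps^{-2}\,\E|f_1|\ \E\big[|f_1||x_0-c|\big]\Big).$$

(ii) Let $f,f'$ be local, with $\E f_{c,j}=0$ and $\E[f'_{c,j}|x_{j-1}]=0$. For deterministic $b$,
$$\Big\|\int b(c)\sum_jf'_{c,j}dc\Big\|_2^2\le Ck\eps^2\int b^2,\qquad
\Big\|\int b(c)\sum_{i<j}f_{c,i}f'_{c,j}dc\Big\|_2^2\le Ck^2\eps^3\int b^2.$$
The same holds for the sum over $i\le j-2$, and after time reversal.
\end{lemma}

\begin{proof}
Let $p_n$ be the wrapped Gaussian density with variance $t=n\delta^2$. Then $\sum_{n=1}^k\|p_n\|_\infty\le C(k+\sqrt k/\eps)\le Ck$. For $|x|\le1/2$, we have $|p_n'(x)|\le C+C|x|t^{-3/2}e^{-x^2/2t}$ if $t\le1$, and $|p_n'(x)|\le Ce^{-t}$ otherwise. Thus $\sum_{n\ge1}|p_n'(x)|\le C\eps^{-2}$. Since $x\mapsto\E[f_1|x_0=x]$ has integral zero, it follows that
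$$\Big|\sum_{l=j+2}^n\E[f_l|x_j]\Big|\le C\eps^{-2}\E\big[|f_1||x_0-c|\big].$$
Expand the square in (i). Use this bound for non-adjacent terms and the Cauchy--Schwarz inequality for adjacent ones. The bound on $\sum\|p_n\|_\infty$ then gives (i).

In both sums of (ii), the terms with different $j$ are orthogonal. Young's inequality gives $\E(\int|bf'_{c,j}|dc)^2\le C\eps^2\int b^2$, which proves the first bound. By (i) in reversed time, the second moment of $\sum_{i<j}f_{c,i}$ given block $j$ is at most $Ck\eps$. The conditional Minkowski inequality gives the second bound.
\end{proof}

\subsection{The risk of the original estimator}\label{pold}

Let $\mathcal E(y)=\int_0^y(L-1)$ and $\zeta_T=R(\eps+m^{-1/2})$. By H2, $\zeta_T=o(T^{-1/2})$. Outside a negligible event, $|X_j-A_j|\le C\zeta_T$ for all $j$, and $|A_j-H(x_{j-1})|\le C\zeta_T$ unless $x_{j-1}$ is within $C\zeta_T$ of $0$. On $\Omega_T$ we deduce that, uniformly in $y\in[0,1]$,
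\begin{equation}\label{cdf}
k^{-1}\#\{j:X_j\le H(y)\}=y+\mathcal E(y)+O(\zeta_T).
\end{equation}
Inversion gives $\hat H=H-H'\mathcal E+O(\zeta_T+T^{-1/8}\|\mathcal E\|_\infty)$ uniformly. Put
$$\ell(\phi)=h'(u)\phi(u)-h(u)\int h'\phi.$$
If $\phi(0)=\phi(1)=0$, then $\ell(\phi)=\int f_u\phi'$. Normalizing $\hat H$, and using $\hat h\le k$ on the negligible event, we get
$$\|\hat h(u)-h(u)+\ell(\mathcal E)\|_2=o(T^{-1/2}).$$
By Lemma \ref{locc}(i), $T\E(\hat h(u)-h(u))^2-\Sigma^2(u)\to0$ uniformly. This proves Theorem \ref{th2}(ii) and the second limit in Theorem \ref{th1}.

\subsection{The information in the sorted counts}

Let $\mathcal T$ be the set of smooth $1$-periodic functions $\phi$ with $\phi(0)=0$ and $\phi''=0$ near $0$. For $\phi\in\mathcal T$ and small $t$, put
$$\varphi_t=\mathrm{id}+t\phi,\qquad H_t=H\circ\varphi_t^{-1},\qquad\sigma_t=\sigma\varphi_t'(0).$$
We write $\E_t$ for the expectation under $(H_t,\sigma_t)$.

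\begin{proposition}\label{info}
Let $(H,\sigma)\in\Theta$ with $H\in\mathcal C^\infty$, and let $t=k^{-4}$. Every ranked estimator $\Phi$ with $|\Phi|\le1$ satisfies
$$t^{-1}|\E_t\Phi-\E_0\Phi|\le\mathcal I\,(\E_0\Phi^2)^{1/2}+C/k,$$
where
$$\mathcal I=\Big(\frac\sigma2\|\phi''\|_{L^2}+o(1)\Big)\sqrt T+C\eps^{-1/2}.$$
This is uniform in $\sigma$ and over $\mathcal C^\infty$-bounded sets of $(H,\phi)$ for which $\phi''$ vanishes on a fixed interval $[-3\eta_0,3\eta_0]$.
\end{proposition}

We first compute the score of a richer experiment. We then identify two kinds of terms which sorting almost erases, and show that they account for everything except a drift.

\paragraph{Step 1: the score.}
Describe block $j$ by $e_j=(x_{j-1},\xi_j,x_j)$, where $\xi_j=H^{-1}(A_j)$. Under the parameter $t$ we use $x_j=\varphi_t^{-1}(Y_{j\Delta})$, and keep $H^{-1}$ in the definition of $\xi_j$. The conditional mean of $\Phi$ given the price is a symmetric function of the $\xi_j$ which does not depend on $t$. By Jensen's inequality, we may replace $\Phi$ by this function. Let $\Pi$ denote conditional expectation, at $t=0$, given the multiset of the $\xi_j$.

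For $e=(x,\xi,y)$, write $z=(\alpha,\beta)=(\xi-x,y-x)/\delta$. Let $g$ be the density of $z^0=(\int_0^1B,B(1))$. It is Gaussian, with variances $1/3$ and $1$ and covariance $1/2$. Write $B=\E[B|z^0]+B^\perp$, so that $B^\perp$ is independent of $z^0$.

In the new coordinates, a block started at $x$ follows the path
$$\varphi_t^{-1}\big(\varphi_t(x)+\delta\varphi_t'(0)B\big).$$
If $x$ is within $2\eta_0$ of $0$, this is $x+\delta B$ outside a negligible event. Now let $x\in[\eta_0,1-\eta_0]$, $|t|\le\delta$, $|z^0|\le2R$ and $\|B^\perp\|_\infty\le R$. The path then avoids the tick boundary, so $\delta z$ is a smooth function of $(x,t,\delta B)$. Taylor's formula gives
$$z=\lambda z^0+\delta\mathcal Q_{x,t}(B)+\tO(\delta^2),\qquad\lambda=\varphi_t'(0)/\varphi_t'(x),$$
where $\mathcal Q_{x,t}$ is a bounded quadratic map. This expansion can be differentiated in $t$ and $z^0$. For fixed $B^\perp$, the map $z^0\mapsto z$ is therefore a diffeomorphism close to the identity, and its range contains $\{|z|\le R\}$.

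Let $\mathcal Z=\{e:x\in[\eta_0,1-\eta_0],\ |z|\le R\}$. Let $\iota$ be the indicator of $\{e\in\mathcal Z,\ |z^0|\le2R,\ \|B^\perp\|_\infty\le R\}$. Changing variables and averaging over $B^\perp$, we find that the law of $(\xi,y)$ given $x$, restricted to $\{\iota=1\}$, has the density
$$q_t(e)=(\delta\lambda)^{-2}g(z/\lambda)\big(1+\delta p(x,t,z)+\tO(\delta^2)\big),\qquad e\in\mathcal Z.$$
Here $p$ is a polynomial in $z$ with smooth coefficients, it does not depend on $\delta$, and the expansion can be differentiated twice in $t$. Put $\dot q=\partial_tq_t|_{t=0}$. The mass missing from $q_t$ is negligible. Taking difference quotients with arbitrarily small polynomial steps shows that $\int\dot q\,d\xi dy$ is negligible too.

For $\rho$ supported in $\mathcal Z$, set $[\rho]_j=\iota_j\rho(e_j)/q_0(e_j)$. Thus, for any test function $f$,
\begin{equation}\label{br}
\E_0\big[[\rho]_jf(e_j)\,\big|\,x_{j-1}=x\big]=\int\rho f\,d\xi dy.
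\end{equation}
For $t=k^{-4}$, the one-block kernel differs from its value at $t=0$ by $t\dot q+\tO(t^2)$ in total variation, uniformly in $x$. The density of $x_0$ is $1+t\phi'$. Multiplying the $k$ kernels gives
\begin{equation}\label{score}
\E_t\Phi-\E_0\Phi=t\,\E_0\Big[\Phi\Big(\phi'(x_0)+\sum_j[\dot q]_j\Big)\Big]+\tO(k^2t^2).
\end{equation}
It remains to prove $\|\Pi\sum_j[\dot q]_j\|_2\le\mathcal I$. We work at $t=0$ and write
$$D_\xi=\partial_\alpha,\qquad D_y=\partial_\beta,\qquad D_x=-D_\xi-D_y.$$
In Steps 2 and 3, $b$ is a smooth function supported in $[2\eta_0,1-2\eta_0]$.

\paragraph{Step 2: mixed derivatives.}
Call a monomial $D$ in $D_x,D_\xi,D_y$ \emph{mixed} if it involves at least two of these operators. We construct a function $\rho_{D,b}$, supported in $\mathcal Z$, with $\int\rho_{D,b}\,d\xi dy=0$ and
\begin{gather}
\delta^2\rho_{D,b}=b(x)Dg+\delta b'(x)p_Dg+\mathrm{rem},\qquad\sup_x\int\frac{\mathrm{rem}^2}g\,dz\le C\delta^4,\label{rho}\\
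\Big\|\Pi\sum_j[\rho_{D,b}]_j\Big\|_2\le C\eps^{-1/2},\label{key}
\end{gather}
where $p_D$ is a polynomial in $z$.

Let $g_2$ be the $N(0,1/8)$ density. Let $g_1$ be the centered Gaussian density with variances $7/8$ and $5/24$ and covariance $3/8$. Comparing covariances,
$$g(\xi-x,y-x)=\int g_1(x-c,\xi-c)\,g_2(y-c)\,dc,$$
and the left side is symmetric in $x$ and $y$. Multiply $g_1$ and $g_2$ by smooth cutoffs equal to one within radius $R/20$ and to zero beyond radius $R/10$.

If $D$ contains $D_y$, apply the corresponding partial derivatives in $(x,\xi,y)$ to the truncated product $g_1(x,\xi)g_2(y)$. Otherwise apply them to the truncated product $g_2(x)g_1(y,\xi)$. The result has one of the two forms
$$F=F_1(x,\xi)F_2(y)\quad\text{or}\quad F=F_2(x)F_1(y,\xi),\qquad\text{with}\quad\int F_1=\int F_2=0.$$
For any function $F$ on $\mathbb R^3$, write $F_c(e)=\delta^{-2}F\big((e-(c,c,c))/\delta\big)$. Define
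$$\rho_{D,b}=\delta^{-1}\int b(c)F_c\,dc.$$
Expanding $b(c)$ around $x$ gives \eqref{rho}, the cutoffs contributing a negligible amount.

We turn to \eqref{key}. Let $\Phi'$ be a bounded function of the two multisets $\{\xi_1,\dots,\xi_k\}$ and $\{x_1,\dots,x_{k-1}\}$. For $j\ge i+2$, \eqref{br} and the Markov property give
$$\E\big[\Phi'[\rho]_i[\rho']_j\big]=\int\rho(e)\rho'(e')\,p_{j-i-1}(x'-y)\,\E[\Phi'|e_i=e,e_j=e']\,de\,de'.$$
The weight multiplying $\rho(e)\rho'(e')$ is symmetric in $\xi$ and $\xi'$. It is also symmetric in $y$ and $x'$, because reversing the Brownian bridge between the two blocks preserves both multisets.

Take $\rho=F_c$ and $\rho'=U_c$, with $U=\chi\otimes\chi\otimes\chi$. Exchange $y$ with $x'$. For the second form of $F$, also exchange $\xi$ with $\xi'$. We obtain
\begin{equation}\label{swap}
\E\big[\Phi'[F_c]_i[U_c]_j\big]=\E\big[\Phi'[F'_c]_i[F''_c]_j\big],
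\end{equation}
where $F'$ and $F''$ are, in some order, $F_1(x,\xi)\chi(y)$ and $F_2(x)\chi(\xi)\chi(y)$. The gain is that both factors are now centered.

Each of $|F|,|F'|,|F''|,U$ is at most $Ce^{C|z|-|x|}g(z)$, with $z=(\xi-x,y-x)$. For $F$, this holds because the variable $c$ in the convolution above is conditionally Gaussian. For the others, note that $g_1$ has a smaller covariance than $(x-y,\xi-y)$ has under $g$. Also $g_2(x)\le Ce^{-4x^2}$, whereas $g\ge C^{-1}e^{-2x^2-C|x|}$ for bounded $\xi,y$. Hence the four families in \eqref{swap} are local.

By the definition of $L$, on $\Omega_T$ we have
\begin{equation}\label{pair}
\sum_i[\rho_{D,b}]_i=\frac1{(k-1)\delta^2}\int\frac{b(c)}{L(c)}\sum_{i=1}^k\sum_{l=1}^{k-1}[F_c]_i\,\chi_{c,l}\,dc.
\end{equation}
The complement of $\Omega_T$ contributes a negligible amount in $L^2$. We split the double sum into three parts.

For $l\ge i+1$, put $j=l+1$ and write $\chi_{c,l}=[U_c]_j+(\chi_{c,j-1}-[U_c]_j)$. The weight $\I_{\Omega_T}/L(c)$ is a function of the second multiset. By \eqref{swap}, the image under $\Pi$ is unchanged if $[F_c]_i\chi_{c,l}$ is replaced by
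$$[F'_c]_i[F''_c]_j+[F_c]_i\big(\chi_{c,j-1}-[U_c]_j\big).$$
In each product the second factor is centered. The first has mean zero given $x_i$, since $\int F\,dxd\xi=\int F'\,dxd\xi=0$. So Lemma \ref{lvar}(ii) applies in reversed time.

For $l\le i-2$, we argue symmetrically with block $l$ as partner. The two forms of $F$ exchange roles.

For $l=i-1$ and $l=i$, the family $[F_c]_i\chi_{c,l}$ is local and has mean zero given $x_l$. The first bound of Lemma \ref{lvar}(ii) applies.

Thus each part satisfies the hypothesis of Lemma \ref{locc}(iii) with $\kappa=Ck\eps^{3/2}$. Dividing by $(k-1)\delta^2$ in \eqref{pair} proves \eqref{key}.

\paragraph{Step 3: moving the hidden endpoints.}
We claim that
\begin{equation}\label{gauge}
\Big\|\Pi\sum_jb(x_{j-1})\frac{D_\xi g}g(z_j^0)\Big\|_2=\tO(\sqrt T).
\end{equation}
Let $\rho_b=\delta^{-2}b(x)g(z)$, smoothly cut off between $|z|=R/2$ and $|z|=R$. Let $b_1$ be smooth, supported in $(\eta_0,1-\eta_0)$, and equal to one near the support of $b$. Put
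$$G_j=\delta[\partial_y\rho_b]_j[\rho_{b_1}]_{j+1}+\delta[\rho_b]_j[\partial_x\rho_{b_1}]_{j+1}.$$
By \eqref{br}, integrating $G_j$ over $x_j$ amounts to integrating the derivative of a compactly supported function. So $\Pi G_j=0$, and $G_j$ is centered given the blocks before $j$. Moreover, in $L^2$,
$$G_j=b(x_{j-1})\frac{D_yg}g(z_j^0)+b(x_j)\frac{D_xg}g(z^0_{j+1})+\tO(\delta).$$
The errors are also centered given the blocks before $j$. Treating even and odd $j$ separately, their sum is $\tO(\delta\sqrt k)$. Summing over $j<k$ and using $D_x+D_y=-D_\xi$ gives \eqref{gauge}.

\paragraph{Step 4: what remains is a drift.}
Let $b_0=\partial_t\lambda|_{t=0}=\phi'(0)-\phi'$. By the heat equation, the leading term of $\delta^2\dot q$ is
$$b_0\big(\tfrac13D_\xi^2+D_\xi D_y+D_y^2\big)g=-b_0\big(D_xD_y+\tfrac13D_\xi D_x+\tfrac13D_\xi D_y\big)g.$$
All three monomials on the right are mixed. Accordingly, let
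$$\rho_*=-\rho_{D_xD_y,b_0}-\tfrac13\rho_{D_\xi D_x,b_0}-\tfrac13\rho_{D_\xi D_y,b_0}.$$
Then $\delta^2(\dot q-\rho_*)=\delta p_*(x,z)g+\tO(\delta^2)$ in $L^2(dz/g)$. Here $p_*$ is a polynomial in $z$, independent of $\delta$, with smooth coefficients supported in $[2\eta_0,1-2\eta_0]$. Conservation of mass gives $\int p_*g\,dz=0$.

We also need the first moment in $\beta$. The formula for the path in Step 1 gives
$$\partial_t\beta|_{t=0}=\phi'(0)B(1)-\delta^{-1}\big(\phi(x+\delta B(1))-\phi(x)\big).$$
Hence $\int\beta\dot q\,d\xi dy=-\frac\delta2\phi''(x)+\tO(\delta^2)$. The last two terms of $\rho_*$ integrate to zero in $\xi$. For the first, integration by parts in $y$ and in $c$ gives $\int\beta\rho_*\,d\xi dy=\delta b_0'(x)+O(\delta^2)$. Since $b_0'=-\phi''$, we get $\int\beta p_*g\,dz=\phi''/2$.

Now expand $p_*$ in Hermite polynomials, that is, write $p_*g$ as a combination of derivatives of $g$. The first derivatives are spanned by $\beta g$ and $D_\xi g$, and $\int\beta D_\xi g\,dz=0$. Every derivative of order at least two is a combination of mixed ones, because $D_x+D_\xi+D_y=0$. Thus, with a finite sum over mixed monomials,
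$$p_*g=\tfrac12\phi''(x)\beta g+b(x)D_\xi g+\sum_Db_D(x)Dg.$$
Since $z=z^0+\tO(\delta)$ when $\iota=1$, it follows that
$$[\dot q]_j=\frac\delta2\phi''(x_{j-1})B_j(1)+[\rho_*]_j+\delta\sum_D[\rho_{D,b_D}]_j+\delta b(x_{j-1})\frac{D_\xi g}g(z_j^0)+r_j,$$
where $\|r_j\|_2=\tO(\delta^2)$ and the mean of $r_j$ given the past is negligible. Therefore $\|\sum_jr_j\|_2=\tO(\delta\sqrt T)$. The sum of the first terms has $L^2$ norm $\frac\sigma2\|\phi''\|_{L^2}\sqrt T$. Together with \eqref{score}, \eqref{key} and \eqref{gauge}, this proves Proposition \ref{info}. \qed

\subsection{The lower bounds in Theorems \ref{th1} and \ref{th2}}\label{plow}

Choose $(H,\sigma)\in\mathcal U$ with $H$ smooth. For $\phi_1,\dots,\phi_d\in\mathcal T$ and small $\theta\in\mathbb R^d$, put $\varphi_\theta=\mathrm{id}+\sum_i\theta_i\phi_i$, and define $(H_\theta,\sigma_\theta)\in\mathcal U$ as before. Increasing $\theta_i$ by $t$ is the perturbation of Proposition \ref{info} at $(H_\theta,\sigma_\theta)$ in the direction $\phi_i\circ\varphi_\theta^{-1}$. So the proposition applies uniformly along the family. In this subsection $d=1$, and we note that $\partial_\theta h_\theta(u)|_{\theta=0}=-\ell(\phi)$.

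Take $\phi$ with $\ell(\phi)\ne0$. We have $\mathcal I\le C/r_T$. Let $\theta$ be a multiple of $k^{-4}$ equivalent to $cr_T$, with $c$ small. Summing Proposition \ref{info} over steps shows that the laws of the sorted counts at $0$ and $\theta$ are within total variation distance $1/2$. Since $|h_\theta(u)-h(u)|$ has order $r_T$, the two-point argument proves Theorem \ref{th2}(i).

Now let $k=o(T^3)$, so that $\eps^{-1/2}=o(\sqrt T)$. We follow the proof of the van Trees inequality \cite{GL}, with finite differences. Let $\nu$ be a smooth prior density on $[-A/\sqrt T,A/\sqrt T]$, obtained by scaling, with $\int\nu'^2/\nu\le CT/A^2$. For a bounded ranked estimator $\Phi$ of a smooth function $\gamma(\theta)$, put $\Phi_\theta=\Phi-\gamma(\theta)$. Then
$$\int\nu(\theta)\big(\E_{\theta+t}\Phi_{\theta+t}-\E_\theta\Phi_\theta\big)d\theta=\int\big(\nu(\theta-t)-\nu(\theta)\big)\E_\theta\Phi_\theta\,d\theta.$$
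Divide by $t=k^{-4}$. Proposition \ref{info} and the Cauchy--Schwarz inequality give
\begin{equation}\label{vt}
T\int\nu(\theta)\,\E_\theta\Phi_\theta^2\,d\theta\ge\frac{\gamma'(0)^2}{(\frac\sigma2\|\phi''\|_{L^2}+C/A)^2}-o(1).
\end{equation}
Take $\gamma(\theta)=h_\theta(u)$. Estimators may be clipped to a fixed interval containing its range. The functions $\phi''$, $\phi\in\mathcal T$, are dense among the centered functions of $L^2$. As $\ell(\phi)=\int f_u\phi'$, Parseval's identity gives
$$\sup_{\phi\in\mathcal T\setminus\{0\}}\frac{4\ell(\phi)^2}{\sigma^2\|\phi''\|_{L^2}^2}=\Sigma^2(u).$$
Letting $T$ and then $A$ tend to infinity, and optimizing over $\phi$, completes the proof of Theorem \ref{th1}.

\subsection{Proof of Theorem \ref{th2}(iii)}

By \eqref{high}, $m\ge\eps^{-2}$ and $T\eps\le R^{-K/2}$. Call $I_l$ \emph{interior} if it lies in $[H(0)+w,H(1)-w]$. Sums over $l$ are restricted to interior windows, and $v$ lies in one of them. Put $c=H^{-1}(v)$ and $J_l=H^{-1}(I_l)$. Let $d_v\ge w$ be the distance from $v$ to $\{H(0),H(1)\}$.

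Let $\Psi_v(A)=\E[\psi((X_j-v)/\eps)|A_j=A]$, defined for all $A\ge0$ through the Poisson law. It is bounded and $C/\eps$-Lipschitz. By Poisson tail bounds, its contribution from $|A-v|>R\eps$ is negligible. Moreover,
$$\int_0^\infty\Psi_v(A)\,(1,A)\,dA=\frac1m\sum_{n\ge0}\psi\Big(\frac{n/m-v}\eps\Big)\Big(1,\frac{n+1}m\Big).$$
After scaling, these are Riemann sums, with mesh $1/(m\eps)\le\eps$, of smooth compactly supported functions with integral zero. Hence
\begin{equation}\label{mom}
\int\Psi_v(A)\,dA\quad\text{and}\quad\int A\Psi_v(A)\,dA\quad\text{are negligible.}
\end{equation}

\paragraph{Step 1: blocks which cross a tick.}
Let $f^{(2)}_{v,j}$ be $\psi((X_j-v)/\eps)$ if the price meets an integer in block $j$, and zero otherwise. We show that
\begin{equation}\label{cross}
\int\E(f^{(2)}_v)^2dv\le C\eps^2,\qquad\E|f^{(2)}_v|=\tO(\eps^2/d_v),\qquad\E f^{(2)}_v=\tO(\eps^{5/2}/d_v).
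\end{equation}
The first bound holds because a crossing has probability $O(\eps)$.

For the other two, up to a negligible error, the rescaled starting point may be given $\delta$ times Lebesgue measure on $\mathbb R$. The first hitting time $t\in(0,1)$ of zero then has density $\delta\sqrt{2/(\pi t)}$. By scaling, the paths before and after $t$, rescaled to unit duration, are independent of $t$ and of each other. The first is a reversed Brownian meander with a random sign, and the second is a Brownian motion. Condition on both; we may assume that they are bounded by $R$. By symmetry, take the first one positive. Let $\gamma$ be the time that the second spends below zero, which has the arcsine law.

Near zero, $H$ is a step of height $J=H(1)-H(0)$ plus a Lipschitz function. Hence
$$A_j=H(0)+J\gamma(1-t)+r(t),$$
where $|r|$ and the Lipschitz constant of $r$ are $\tO(\eps)$. With $s=\gamma(1-t)$, the measure of $(s,\gamma)$ is a constant times
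$$\frac{\delta\,ds\,d\gamma}{\gamma\sqrt{(\gamma-s)(1-\gamma)}},\qquad0<s<\gamma<1.$$
Put $s_0=(v-H(0))/J$ and $\zeta=CR\eps$, with $C$ large. Only the strip $|s-s_0|\le\zeta$ matters. Its mass is $O(\delta\zeta/d_v)$, which gives the second bound.

The part of the strip where $\gamma\le s_0+2\zeta$ has mass $O(\delta\zeta^{3/2}/d_v)$. On the rest, freeze $r$ and $(\gamma-s)^{-1/2}$ at $s=s_0$. The integral in $s$ is then negligible by \eqref{mom}. Freezing $r$ changes $\Psi_v$ by $\tO(\zeta/d_v)$, at a total cost $\tO(\delta\zeta^2/d_v^2)$. Freezing the other factor costs at most
$$\frac{C\delta\zeta^2}{s_0}\int_{s_0+2\zeta}^1\frac{d\gamma}{(\gamma-s_0)^{3/2}\sqrt{1-\gamma}}\le\frac{C\delta\zeta^{3/2}}{d_v}.$$
Since $d_v\ge\sqrt\eps$, this proves \eqref{cross}.

\paragraph{Step 2: the other blocks.}
By \cite{KMT}, a compensated Poisson process and a Brownian motion can be coupled so that their distance on $[0,n]$ exceeds $C\log n+x$ with probability at most $Ce^{-x/C}$. Outside a negligible event, we may thus write
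$$X_j=A_j+\sqrt{A_j/m}\,Z_j+\tO(\eps^2),$$
where the $Z_j$ are independent standard Gaussian variables, independent of the price. Let $\bar P_j$ be the average of $P$ over block $j$. Put
$$f^{(0)}_{v,j}=\sum_{n\in\mathbb Z}\psi\Big(\frac{H'(c)(\bar P_j-c-n)}\eps+\tau_vZ_j\Big),\qquad
f^{(1)}_{v,j}=\psi\Big(\frac{X_j-v}\eps\Big)-f^{(0)}_{v,j}-f^{(2)}_{v,j}.$$
Outside a negligible event, $f^{(1)}_{v,j}$ vanishes unless $|x_{j-1}-c|\le CR\eps$. There it is $\tO(\eps^{3/4})$, by Taylor's formula and the bound $|\sqrt{A_j}-\sqrt v|\le|A_j-v|/\sqrt w$.

Clearly $\E f^{(0)}_v=0$. Given $B_j$, the non-crossing values of $A_j$ have a density with bounded second derivative near $v$, since $H\in\mathcal C^3$. So \eqref{mom} gives $\E f^{(1)}_v=\tO(\eps^3)$.

Apply Lemma \ref{lvar}(i) to $f-\E f$, with center $c$ for $f=f^{(1)}_v$ and center $0$ for $f=f^{(2)}_v$. Up to negligible terms,
$$\Big\|\sum_jf_j\Big\|_2^2\le Ck^2(\E f)^2+Ck\,\E f^2+\tO(k\eps^{-2})\,\E|f|\,\big(\eps\E|f|+|\E f|\big).$$
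Consequently,
\begin{equation}\label{red}
\frac1{k\eps}\Big\|S(v)-\sum_jf^{(0)}_{v,j}\Big\|_2^2\le\frac C\eps\E(f_v^{(2)})^2+\tO\Big(\frac{T\eps^2+\eps^{3/2}}{d_v^2}\Big).
\end{equation}

\paragraph{Step 3: a martingale approximation.}
Write $a=a(v)$. Define $\Lambda_v$ by
$$\widehat\Lambda_v(\omega)=\widehat\psi(\omega)\,\frac{e^{-(a^2/3+\tau_v^2)\omega^2/2}}{1-e^{-a^2\omega^2/2}}.$$
Since $\psi=\chi''$, these functions form a bounded set in the Schwartz space. Put
$$\Upsilon_{v,j}(x)=\psi\Big(x+a\int_0^1B_j+\tau_vZ_j\Big)+\Lambda_v\big(x+aB_j(1)\big)-\Lambda_v(x).$$
Taking Fourier transforms gives $\E\Upsilon_{v,j}(x)=0$ and $\int\E\Upsilon_{v,j}(x)^2dx=V(a,v)$. Hence
$$M_{v,j}=\sum_{n\in\mathbb Z}\Upsilon_{v,j}\big(H'(c)(x_{j-1}-c-n)/\eps\big)$$
is a local family of martingale differences. By telescoping, $M(v)=\sum_jM_{v,j}$ differs from $\sum_jf^{(0)}_{v,j}$ by $O(1)$.

Let $\kappa_l^2=(k\eps w)^{-1}\int_{I_l}(S-M)^2$. We have $\sum_lw/d_{lw}\le CR$. For $K$ large enough, \eqref{cross}, \eqref{red} and the Cauchy--Schwarz inequality give
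\begin{equation}\label{kap}
\sum_lw\,\E\kappa_l\le Cw.
\end{equation}

Next, let
$$\Xi_l=\int_{I_l}\Big(M(v)^2-\sum_j\E[M_{v,j}^2|x_{j-1}]\Big)dv.$$
Expand the square. Apply Lemma \ref{lvar}(ii) to the centered diagonal terms and to the off-diagonal terms. For deterministic $b_l$, this gives
\begin{equation}\label{xi}
\Big\|\sum_lb_l\Xi_l\Big\|_2^2\le Ck^2\eps^3w\sum_lb_l^2.
\end{equation}

Put $V_l=V(a(lw),lw)$. The function $\E\Upsilon_{v,j}(x)^2$ and its first derivatives in $x$ and $v$ decay rapidly in $x$. Since $H'(c)(x-c)=H(x)-v+O(|x-c|^2)$, we get
$$\sum_l\E\Big|\int_{I_l}\E[M_{v,j}^2|x_{j-1}]dv-\eps V_l\I_{\{x_{j-1}\in J_l\}}\Big|\le C\eps(w+\eps/w)\le C\eps w.$$
The term $w$ comes from freezing $V$ in each window, and the term $\eps/w$ from the window edges.

Let $n_l^0=k\int_{J_l}L$. Both $n_l^0$ and $n_l$ differ from $\#\{j:x_{j-1}\in J_l\}$ by amounts whose mean absolute values sum to $O(k\eps/w)=O(kw)$. For $n_l$, use Chebyshev's inequality: off crossings, $(X_j-H(x_{j-1}))/\eps$ has a bounded second moment given $x_{j-1}$. In summary,
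\begin{equation}\label{sum}
\sum_l\E|n_l-n_l^0|\le Ckw,\qquad\sum_l\E\Big|\int_{I_l}M^2-\eps V_ln_l^0-\Xi_l\Big|\le Ck\eps w.
\end{equation}

\paragraph{Step 4: conclusion.}
We work on $\Omega_T$, where $n_l^0$ has order $kw$. Write $1/\hat a_l=\mathcal G_l(Q_l/(\eps n_l))$. Uniformly in $l$, the function $\mathcal G_l$ is Lipschitz, constant on each side of a compact subinterval of $(0,\infty)$, and $\mathcal C^2$ near $V_l$.

Replacing $n_l$ by $n_l^0$ therefore changes $1/\hat a_l$ by at most $C|n_l-n_l^0|/n_l^0$. Replacing $Q_l$ by $\int_{I_l}M^2$ then changes it by at most $C\kappa_l$. By \eqref{xi}, $\sum_lw\,\E\Xi_l^2/(k\eps w)^2\le Cw$. Taylor's formula, \eqref{kap} and \eqref{sum} now give, for every deterministic $l_0$,
$$\sum_{l\le l_0}w\Big(\frac1{\hat a_l}-\frac1{a(lw)}\Big)=\frac1{k\eps}\sum_{l\le l_0}\frac{b_l\Xi_l}{L_l}+O(w)\quad\text{in }L^1.$$
Here $L_l$ is the average of $L$ on $J_l$, and $b_l=w\mathcal G_l'(V_l)/|J_l|$ is deterministic and bounded.

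The average of $1/L$ on $J_l$ differs from $1/L_l$ by at most $C$ times the variance of $L$ on $J_l$. These variances sum to at most
$$C\iint\frac{(L(c)-L(c'))^2}{|c-c'|^2}\,dc\,dc'\le C\|L\|_{(1/2)}^2\le C.$$
So replacing $1/L_l$ by this average costs at most $C(k\eps)^{-1}(\sum_l\Xi_l^2)^{1/2}$, whose mean is $O(w)$. Finally, apply Lemma \ref{locc}(iii) to $X=\sum_{l\le l_0}b_l\Xi_l\I_{J_l}/|J_l|$. By \eqref{xi} we may take $\kappa=Ck\eps^{3/2}$, so the remaining sum is $O(w)$ in $L^2$.

On $\Omega_T$, every arc of length $2\delta$ contains some $x_j$. Hence, outside a negligible event, $X_{(1)}$ and $X_{(k)}$ are within $w$ of $H(0)$ and $H(1)$. The windows which are not interior thus contribute $O(w)$. Since $\int_{H(0)}^v1/a=H^{-1}(v)/\sigma$, we obtain
\begin{equation}\label{Gt}
\sup_{y\in[0,1]}\E|\tilde G(H(y))-y|\le Cw=C(T/k)^{1/4}.
\end{equation}
The ratio of any two slopes of $\tilde G$ is bounded. So $\tilde h$ is always bounded, and $\tilde G$ and $\tilde G^{-1}$ are uniformly Lipschitz outside a negligible event. Inverting and normalizing in \eqref{Gt} ends the proof. \qed

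\subsection{Proof of Corollary \ref{cor}}

By \eqref{cdf}, outside a negligible event, $\hat Y_t-Y_t=\mathcal E(Y_t)+O(\zeta_T)$ except on a vanishing proportion of blocks. By Lemma \ref{locc}, $\limsup_T\mathcal R_{T,M}(\hat Y)$ is therefore at most
$$\lim_T\sigma^2T\,\E\int_0^1\mathcal E^2=\sum_{p\ne0}\int_0^1\frac{\sin^2(\pi py)}{\pi^4p^4}\,dy=\frac1{90}.$$
Under \eqref{high}, $\E|X_j-H(Y_t)|\le C\eps$ for $t$ in block $j$. The upper bound in (ii) then follows from \eqref{Gt}, the Lipschitz property of $\tilde G$, and the bound $L\le2$ on $\Omega_T$.

For the lower bounds, take the family of Section \ref{plow} and put $y_j=H^{-1}(X_j)$. Under $\theta$, for $t$ in block $j$,
$$\E_\theta\Big|Y_t-y_j-\sum_i\theta_i\phi_i(y_j)\Big|\le C(\eps+m^{-1/2}),$$
which is $o(r_T)$ in both cases. So we may replace $Y_t$ by $y_j+\sum_i\theta_i\phi_i(y_j)$. As $T\to\infty$ and $\theta\to0$, the empirical law of the $y_j$ tends in probability to the uniform law. For the two parameters used in Theorem \ref{th2}(i), the two targets are thus at an average distance of order $r_T$, with probability tending to one. The two-point argument proves (ii).

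For (i), choose $\phi_i\in\mathcal T$ such that the $\phi_i''$ form an orthonormal basis of the centered functions of $L^2$. Parseval's identity gives $\sum_i\phi_i(y)^2=y^2(1-y)^2/12$, so $\sum_i\|\phi_i\|_{L^2}^2=1/360$. Keep the first $d$ functions and rotate them so that they are also orthogonal in $L^2$. Give $\theta$ the prior $\nu^{\otimes d}$.

We may clip $\check G(X_j)-y_j$ to an interval of length $O(T^{-1/2})$ containing all possible values of $\sum_i\theta_i\phi_i$. For $M$ large, the truncation of the loss is then inactive. Regress these clipped values on the $\phi_i(y_j)$. The least squares coefficients $\check\theta_i$, clipped to the support of $\nu$, are ranked estimators. The Gram matrix tends in probability to $\mathrm{diag}(\|\phi_i\|_{L^2}^2)$. Hence the Bayes risk is at least
$$\sigma^2T\sum_{i\le d}\|\phi_i\|_{L^2}^2\,\E(\check\theta_i-\theta_i)^2-o(1).$$
Apply \eqref{vt} in each coordinate with $\gamma=\theta_i$. Letting $T$, $M$, $A$ and $d$ tend to infinity in this order gives the lower bound $4/360=1/90$. \qed

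\end{document}
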